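# ESTIMATING A CONDITIONAL EXPECTATION WITH RANDOM STATIONARY POINTS: UNBIASED WEIGHTS AND OPTIMAL RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of a conditional expectation from $N$ pre-simulated sample paths when the $m$-dimensional conditioning function has stationary points at unknown, random locations. Each path stores $s\ge2$ derivatives with respect to inputs that have a known, positive, smooth density. Under a moment condition, integrating by parts around the roots of the stored Taylor polynomial gives unbiased estimators of the numerator and denominator at almost every level. For $s>1+m/2$ and bounded derivatives, we find the minimax rate at a fixed level of positive density. If the Jacobian is below $\varepsilon$ with conditional probability $O(\varepsilon^\gamma)$, this rate is $N^{-1/2}$ exactly when $\gamma>1+2m/s$, and our estimator is rate-optimal for every $\gamma>0$. For smooth Gaussian functionals whose derivatives have all moments, a negative moment of the Malliavin determinant of any order above $1/2$ gives a dimension-free integrated error bound. No order below $1/2$ does.

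## 1 INTRODUCTION

In option pricing and risk monitoring, the value to be conditioned on often becomes known only after the simulation has been run. The conditional expectation must then be computed from stored sample paths, none of which satisfies the condition. Integration by parts makes this possible at the canonical rate $N^{-1/2}$, by writing the conditional expectation as a ratio of ordinary expectations. This has been done with Malliavin calculus (Fournié et al. 2001; Bouchard et al. 2004) and with the conditional density method (Daveloose et al. 2019). Zhou et al. (2021) did it with the generalized likelihood ratio (GLR) method of Peng et al. (2018).

The resulting weights divide by the derivative of the conditioning function. For a scalar output, their usual variance bound involves the fourth negative moment of that derivative. Zhou et al. (2021) treat stationary points by isolating them, which requires knowing roughly where they are. They leave open the case in which the stationary points and roots move with the other random inputs.

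Several lines of work are related. Ren and Fu (2025) extend GLR to locally invertible maps, with a weight that still contains derivatives of the inverse Jacobian. Conditional Monte Carlo (L'Ecuyer et al. 2022) requires a computable conditional density, which a stored path generally does not provide. Kosov (2018) studies the regularity of densities under weak nondegeneracy. Schick and Wefelmeyer (2009) find a logarithmic loss for a density estimator of sums of squares, and Hall and Yatchew (2007) show that derivative data improve regression rates. To our knowledge, the amount of nondegeneracy needed for the canonical rate has not been determined.

We address this question and the open case with one estimator. Suppose that the conditioning function is $m$-dimensional with Jacobian $J$, that $s\geq2$ derivatives are stored, and that the differentiated inputs have a known, positive, continuously differentiable density. Put
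$$\kappa=1+2m/s.$$

1. **Representation.** With moments of the derivatives and only a logarithmic moment of $J$, our weights are unbiased at almost every level. No knowledge of the stationary points is used (Theorem 2).
2. **Gaussian inputs.** Consider smooth functionals whose derivatives have all moments. If the Malliavin determinant has a negative moment of some order above $1/2$, then with enough stored derivatives the numerator and denominator have integrated mean squared error $O(1/N)$. The constant does not involve the input dimension, and the exponent $1/2$ cannot be lowered (Theorem 3).
3. **Optimal rate.** Let $s>1+m/2$, let the derivatives of the model and the log input density be bounded, and fix a level where the output density is bounded below. If $J\le\varepsilon$ has conditional probability $O(\varepsilon^\gamma)$, the minimax absolute error has order (Theorem 6)
$$
\rho_N=\begin{cases}N^{-1/2},&\gamma>\kappa,\\ (\log N/N)^{1/2},&\gamma=\kappa,\\ N^{-\gamma/(\gamma+\kappa)},&\gamma<\kappa.\end{cases}\tag{1}
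$$

In the scalar setting of Zhou et al. (2021), a nondegenerate stationary point whose value moves across the level typically gives $\gamma=1$. The minimax rate is then $N^{-s/(2s+2)}$, so no method achieves the canonical rate uniformly over this class.

Three of our tools are borrowed. The Newtonian kernel is used in output space by Malliavin and Thalmaier (2006) and Kohatsu-Higa and Yasuda (2008), whereas we center it at predicted roots in input space. The use of Gaussian rotations follows Maurey and Pisier (Pisier 1986). The random-sign method for lower bounds is due to Bakhvalov (1959).

Section 2 formulates the problem and constructs the weights. Section 3 proves the main results, Section 4 gives two examples, and Section 5 concludes.

## 2 ESTIMATING A CONDITIONAL EXPECTATION FROM STORED PATHS

We first describe the target and the available information, and then define the estimator.

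### 2.1 Problem Formulation

Let $U\in\mathbb R^d$ be the inputs that are differentiated, and let $V$ collect all other inputs. We wish to estimate
$$\theta(\alpha)=\mathbb E[g_1(U,V)\mid g_2(U,V)=\alpha],$$
where $g_1$ is real-valued, $g_2$ takes values in $\mathbb R^m$, and $m\le d$. Derivatives are taken in $u$ and measured in operator norm, and we usually suppress $v$. For an $m\times d$ matrix $A$, let $J(A)=\det(AA^\top)^{1/2}$, and write $J(u)=J(Dg_2(u))$.

**Assumption 1** The functions below are jointly measurable, and $s\ge2$ is an integer.

(i) Given $V=v$, $U$ has a known density $f(u,v)$ that is positive and $C^1$ on $\mathbb R^d$.

(ii) $g_2(\cdot,v)$ is $C^s$ and $g_1(\cdot,v)$ is $C^{s-1}$.

(iii) $J(U,V)>0$ a.s.

No smoothness in $V$ is required. In Zhou et al. (2021), $g_1$ is a measurable function of variables other than $U$, and these can be included in $V$.

A *stored path* consists of $(U,V)$ and the values there of $D^kg_1$, $0\le k\le s-1$, and $D^kg_2$, $0\le k\le s$. An *estimator* is a possibly randomized function of $N$ independent stored paths. It may use $f$, but it may not evaluate $g_1$ or $g_2$ again.

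Let $\Lambda(u,v)$ be the smallest number at least $1$ that bounds each of the following on the closed unit ball around $u$:
$$\|D^kg_1\|\ \ (0\le k\le s-1),\qquad \|D^kg_2\|\ \ (1\le k\le s),\qquad |\nabla\log f|,\qquad \sup f/\inf f.$$

With $\mathcal H$ denoting Hausdorff measure, define a measure $\nu_\alpha$ by
$$\nu_\alpha(\phi)=\mathbb E\int_{\{u:\ g_2(u,V)=\alpha,\ J>0\}}\frac{\phi f}{J}\,d\mathcal H^{d-m}.$$
The coarea formula (Evans and Gariepy 1992) gives $\int\psi(\alpha)\nu_\alpha(\phi)\,d\alpha=\mathbb E[\psi(g_2)\phi]$ for nonnegative $\phi,\psi$. Thus $\nu_\alpha(1)$ is a density of $g_2$, and we use the version
$$\theta(\alpha)=\nu_\alpha(g_1)/\nu_\alpha(1).$$
Where both terms are continuous and the denominator is positive, this is the limit obtained by conditioning on shrinking balls.

For $d=m=1$ and $g_2$ without stationary points, Zhou et al. (2021) show under integrability and boundary conditions that
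$$\nu_\alpha(g_1)=\mathbb E\left[g_1\mathbf 1\{g_2\le\alpha\}\left(\frac{\partial_u\log f}{\partial_ug_2}-\frac{\partial_u^2g_2}{(\partial_ug_2)^2}\right)\right]$$
when $g_1$ does not depend on $u$. The expression in parentheses is not integrable near a nondegenerate stationary point.

### 2.2 Weights Built from Predicted Roots

Let $I$ range over the $\ell=\binom dm$ subsets of $\{1,\dots,d\}$ of size $m$. Let $A_I$ be the corresponding square submatrix of $A$, and let $J_I(A)=|\det A_I|$, so that $J^2=\sum_IJ_I^2$. As with $J$, a function of a matrix that is evaluated at a point $x$ is understood at $Dg_2(x)$.

An *$I$-slice* $S$ is obtained by freezing the coordinates outside $I$, and $dS$ denotes Lebesgue measure on the frozen coordinates. The *regular roots* in $S$ form the countable set $R(S)=\{x\in S:g_2(x)=\alpha,\ J_I(x)>0\}$. Where $J_I>0$, the level set is locally a graph over the frozen coordinates, with area element $J/J_I$. Hence
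$$\nu_\alpha(\phi\mathbf 1\{J_I>0\})=\mathbb E\int\sum_{x\in R(S)}\frac{\phi(x)f(x)}{J_I(x)}\,dS.\tag{2}$$

Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[1,\infty)$. On matrices with $J>0$, define
$$\pi_I=\frac{1-\chi(\ell J_I^2/J^2)}{\sum_{I'}\left(1-\chi(\ell J_{I'}^2/J^2)\right)}.$$
The denominator is at least $1$, the $\pi_I$ sum to $1$, and $\pi_I>0$ implies $J\le\sqrt{2\ell}\,J_I$. Since $\pi_I$ is smooth and homogeneous of degree zero in the minors, $\|D\pi_I(A)\|\le C\|A\|^{m-1}/J(A)$. When $d=m$, there is one slice and $\pi_I=1$.

Let $P_u$ be the Taylor polynomial of $g_2$ at $u$ of degree $s-1$, and $Q_u$ that of $g_1$ of degree $s-2$. Let $\Gamma(x)=x/(\omega_m|x|^m)$, where $\omega_m$ is the area of the unit sphere in $\mathbb R^m$ and $\omega_1=2$. This field has zero divergence away from $0$ and unit flux through spheres around $0$.

For $u,z$ in the same $I$-slice, put
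$$r=|z-u|,\qquad A=DP_u(z),\qquad j=J_I(A),\qquad \tau=r^s(1+j^{-2})/c,$$
where $c\in(0,1]$ is a constant that does not depend on $N$. When $r,j>0$, define
$$F_I(u,z)=\Gamma(z-u)\,\chi(\tau)\,\frac{Q_u(z)f(z)\pi_I(A)}{j}.\tag{3}$$

By the implicit function theorem, $z$ extends to a $C^1$ *branch* $z(u')$ in the slice, along which $P_{u'}(z(u'))$ is constant. Let $w_I(u,z)$ be the divergence within the slice of $u'\mapsto F_I(u',z(u'))$ at $u'=u$. Set $F_I=w_I=0$ if $r=0$ or $j=0$. Our weight is
$$W_\alpha=\frac1{f(U)}\sum_I\ \sum_{z:\ P_U(z)=\alpha}w_I(U,z),\tag{4}$$
where $z$ lies in the $I$-slice through $U$. Let $W^0_\alpha$ be the same weight with $g_1\equiv1$. Every bound proved below for $W_\alpha$ also applies to $W_\alpha^0$.

Differentiating a Taylor polynomial with respect to its center gives a telescoping sum:
$$\partial_uP_u(z)=\frac{D^sg_2(u)[(z-u)^{s-1},\,\cdot\,]}{(s-1)!}.\tag{5}$$
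The same holds for $Q_u$, so (4) is computable from one stored path. By Bézout's theorem, $m$ polynomial equations of degree at most $s-1$ in $m$ unknowns have at most $(s-1)^m$ nonsingular solutions. Thus (4) has at most $\ell(s-1)^m$ nonzero terms.

The cutoff has a simple interpretation. A root with Jacobian $j$ survives perturbations of order $j^2$, and the Taylor error is of order $r^s$. A predicted root is therefore used only when $r^s<cj^2$.

We write $a\lesssim b$ for $a\le C\Lambda(z)^qb$, where $q$ depends only on $(d,m,s)$ and $C$ may also depend on $c$ and $\chi$.

**Lemma 1** (i) Suppose that $F_I(u,z)\neq0$ or $w_I(u,z)\ne0$, and let $y=r/j^{2/s}$. Then $\tau<1$, $r<1$, $y<1$, and
$$J(z)\lesssim j,\qquad |F_I|\lesssim\frac{f(z)}{j\,r^{m-1}},\qquad |w_I|\lesssim\frac{f(z)\,y^{s-1}}{j\,r^m}.$$

(ii) Let $x\in R(S)$ and $a_I=g_1f\pi_I/J_I$. Along the branch with $z(x)=x$,
$$F_I(u,z(u))=-a_I(x)\Gamma(u-x)+o(|u-x|^{1-m})\qquad\text{as }u\to x.$$

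*Proof.* (i) The functions $\chi$ and $\pi_I$ are smooth and nonnegative, so their first derivatives vanish wherever they do. Hence $\tau<1$ and $\pi_I(A)>0$. This gives $r<1$, $y<1$ and $J(A)\le\sqrt{2\ell}\,j$. Taylor's theorem gives $\|A-Dg_2(z)\|\lesssim r^{s-1}\le r^{s/2}<j$, so $J(z)\lesssim j$. The bound on $F_I$ is immediate from (3).

Let a dot denote the derivative along the branch. We have $j\lesssim1$, $\|A_I^{-1}\|\lesssim1/j$, and
$$r^{s-1}/j=y^{s-1}j^{1-2/s}\lesssim y^{s-1},\qquad r^s/j^2=y^s.$$
By (5) and its analogues, $\|\partial_uP_u(z)\|\lesssim r^{s-1}$ and $\|\partial_uDP_u(z)\|+|\partial_uQ_u(z)|\lesssim r^{s-2}$. Therefore
$$\|\dot z\|\lesssim \frac{r^{s-1}}j\lesssim y^{s-1},\qquad \frac{r\|\dot A\|}{j}\lesssim\frac{r^{s-1}}j+\frac{r^s}{j^2}\lesssim y^{s-1}.$$

We now differentiate the three factors of (3).

- Since $D\Gamma$ has zero trace, the divergence of the first factor is $\operatorname{tr}(D\Gamma(z-u)\dot z)$, of size $\lesssim r^{-m}y^{s-1}$.
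- Since $\tau\lesssim y^s$ and $|\dot\tau|\lesssim\tau/r$, the derivative of the second factor is $\lesssim y^s/r$.
- The third factor is $\lesssim f(z)/j$, and its derivative is $\lesssim f(z)y^{s-1}/(jr)$.

The product rule gives the bound on $w_I$.

(ii) By (5), $\dot z(x)=0$, so $z(u)-u=x-u+o(|u-x|)$. The second factor of (3) tends to $1$ and the third tends to $a_I(x)$. □

## 3 MAIN RESULTS

We first treat almost every level, allowing unbounded derivatives, and then a prescribed level. Inside expectations, $\Lambda$ and $J$ are evaluated at $(U,V)$. The constant $C$ may change from line to line.

### 3.1 $g_2$ with Arbitrary Stationary Points

**Theorem 2** There is $q=q(d,m,s)\geq 1$ such that the following hold under Assumption 1, for every $c\in(0,1]$.

(i) If $\mathbb E[\Lambda^q(1+\log^+(1/J))]<\infty$, then for almost every $\alpha$ the weights are integrable and
$$\mathbb E W_\alpha=\nu_\alpha(g_1),\qquad \mathbb E W^0_\alpha=\nu_\alpha(1).\tag{6}$$

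(ii) If $s>1+m/2$, then, with $C$ depending only on $d,m,s,c,\chi$,
$$\int_{\mathbb R^m}\mathbb E\left[W_\alpha^2+(W_\alpha^0)^2\right]d\alpha\le C\,\mathbb E[\Lambda^qJ^{-\kappa}].$$

*Proof. Step 1: moments.* Let $p\in\{1,2\}$. By Bézout's bound, $|W_\alpha|^p\le Cf(U)^{-p}\sum_I\sum_z|w_I|^p$. For fixed $u\in S$, the area formula gives
$$\int_{\mathbb R^m}\sum_{z:\ P_u(z)=\alpha}|w_I(u,z)|^p\,d\alpha=\int_S|w_I(u,z)|^p\,j\,dz.$$
Multiply by $f(u)^{1-p}$, integrate over $u\in S$, and do the $u$-integral first. By Assumption 1, points with $J(z)=0$ can be ignored. With $r_0=J(z)^{2/s}$, Lemma 1 gives $1/j\lesssim1/J(z)$ and $y\lesssim\min(1,r/r_0)$. Hence
$$\int_Sf(u)^{1-p}|w_I|^pj\,du\lesssim f(z)J(z)^{1-p}\int_0^1r^{m-1-pm}\min(1,r/r_0)^{p(s-1)}dr.$$

For $p=1$, the last integral is at most $C(1+\log^+(1/J(z)))$. For $p=2$ and $2(s-1)>m$, it is at most $Cr_0^{-m}$. Integrating over $z\in S$, the slices and $V$ proves (ii).

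Under the hypothesis of (i), the case $p=1$ shows that $\sum_z|w_I|$ is integrable over $(\alpha,u,V)$, with Lebesgue measure in $(\alpha,u)$. So is $\sum_z|F_I|$, because $\int_S|F_I|j\,du\lesssim f(z)$.

*Step 2: regularity.* Fix $I$. For almost every $(\alpha,v,S)$, the following three properties hold.

- Both sums just considered are integrable on $S$.
- $\sum_{x\in R(S)}|a_I(x)|<\infty$, by (2) and $\mathbb E|g_1|<\infty$.
- Every root of $g_2=\alpha$ in $S$ is regular. This is Sard's theorem for $C^1$ maps between spaces of equal dimension.

Fix such a triple. Then $R(S)$ is closed and discrete. Let $\mathbf F(u)=\sum_{z:P_u(z)=\alpha}F_I(u,z)$. Only points of
$$Z(u)=\{z\in S:P_u(z)=\alpha,\ r\le1,\ r^s\le j^2\}$$
contribute to this sum.

For any $u_0\in S$, every $z\in Z(u_0)$ has $j>0$. Indeed, either $r>0$, or $z=u_0$ is a regular root. The compact set $Z(u_0)$ is therefore finite, and each of its points lies on a locally unique $C^1$ branch. The map $Z$ is locally bounded and has closed graph, so these branches contain $Z(u)$ for all $u$ near $u_0$.

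It follows that $\mathbf F$ is $C^1$ off $R(S)$, with divergence $\sum_zw_I$. Near $x\in R(S)$, it is the field in Lemma 1(ii) plus a $C^1$ field.

*Step 3: integration by parts.* Let $\chi_t(u)=\chi(|u|/t)$. Apply the divergence theorem to $\chi_t\mathbf F$ outside small balls around the roots, and shrink the balls. Lemma 1(ii) gives
$$\int_S\left(\chi_t\operatorname{div}\mathbf F+\nabla\chi_t\cdot\mathbf F\right)du=\sum_{x\in R(S)}\chi_t(x)a_I(x).$$
As $t\to\infty$, dominated convergence gives $\int_S\operatorname{div}\mathbf F\,du=\sum_xa_I(x)$. Integrating over the slices and $V$ and using (2), we obtain $\mathbb EW_\alpha=\sum_I\nu_\alpha(g_1\pi_I)=\nu_\alpha(g_1)$. □

### 3.2 Gaussian Inputs of Any Dimension

For Gaussian inputs, it suffices to differentiate in $m+1$ random directions. Let $X$ be standard normal in $\mathbb R^n$. Call $G$ *smooth* if it is $C^\infty$ and all the norms
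$$\|G\|_{k,p}=\Big(\sum_{i=0}^k\mathbb E\|D^iG(X)\|_{\rm HS}^p\Big)^{1/p}$$
are finite, where HS denotes the Hilbert–Schmidt norm. For $G_2:\mathbb R^n\to\mathbb R^m$, let $\Sigma=DG_2(X)DG_2(X)^\top$ be the Malliavin matrix, and let $p_G$ denote the density of $G_2(X)$.

**Theorem 3** (i) Let $G_1$ and $G_2$ be smooth, and suppose that $\mathbb E(\det\Sigma)^{-\beta}<\infty$ for some $\beta>1/2$. Choose $s>2m$ with $\kappa<2\beta$. From $X$, the derivatives at $X$ up to order $s$, and independent random numbers, one can compute weights such that, for almost every $\alpha$,
$$\mathbb EW_\alpha=p_G(\alpha)\,\mathbb E[G_1\mid G_2=\alpha],\qquad \mathbb EW_\alpha^0=p_G(\alpha),$$
and $\int\mathbb E[W_\alpha^2+(W^0_\alpha)^2]\,d\alpha\le C$. The constant depends only on $m,s,\beta$, the negative moment, and finitely many norms $\|G_i\|_{k,p}$. It does not depend on $n$.

(ii) For every $m$, there are two smooth maps $G_2$, each with $\mathbb E(\det\Sigma)^{-\beta}<\infty$ for all $\beta<1/2$, such that no estimator of $p_G$ from finitely many stored paths has finite integrated mean squared error for both.

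*Proof.* (i) Take $d=m+1$ and $c=1$. Let $U$ have independent standard logistic coordinates, and let $V$ be an independent $n\times(d+1)$ standard normal matrix. Define
$$e(u)=\frac{(1,u)}{\sqrt{1+|u|^2}}\in\mathbb S^d,\qquad g_i(u,V)=G_i(Ve(u)).$$
Given a stored $X$, draw $U$ and a standard normal matrix $V'$ independently. With $e=e(U)$, set $V=Xe^\top+V'(\mathrm{Id}-ee^\top)$. Then $(U,V)$ has the required law and $Ve(U)=X$. The chain rule provides the stored path of $(g_1,g_2)$. By Theorem 2 and Hölder's inequality, it suffices to bound $\mathbb EJ^{-\kappa'}$ for some $\kappa'>\kappa$, and every moment of $\Lambda$.

Choose $\kappa<\kappa'<\min(2,2\beta)$. The matrix $De(u)$ has range $e(u)^\perp$ and singular values at least $(1+|u|^2)^{-1}$. Let the columns of $O$ be an orthonormal basis of $e(U)^\perp$. Given $(U,X)$, the matrix $VO$ is standard normal. Hence $\Xi=\Sigma^{-1/2}DG_2(X)VO$ is a standard normal $m\times(m+1)$ matrix, the variables $U,X,\Xi$ are independent, and
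$$J\ge(1+|U|^2)^{-m}(\det\Sigma)^{1/2}J(\Xi).$$
By Gram–Schmidt, $J(\Xi)$ is a product of independent chi variables with $2,\dots,m+1$ degrees of freedom. These have negative moments of every order below $2$. Thus $\mathbb EJ^{-\kappa'}\le C\,\mathbb E(\det\Sigma)^{-\kappa'/2}<\infty$.

Next, all derivatives of $e(\cdot)$ are bounded, as is $\nabla\log f$. So $\Lambda$ is at most a constant times one plus the $C^s(\mathbb S^d)$ norms of the maps $e\mapsto G_i(Ve)$. The rotation fields span every tangent space of the sphere. For $p>d$, Sobolev embedding therefore bounds these norms by the $L^p(\mathbb S^d)$ norms of the rotational derivatives of orders $0,\dots,s+1$.

At a fixed $e$, such a derivative is obtained from $\Phi_e(V)=G_i(Ve)$ by iterating operators
$$\mathcal R_\Omega\Phi(V)=\frac{d}{dt}\Phi\big(V\exp(t\Omega)\big)\Big|_{t=0}=\langle D\Phi(V)\Omega^\top,V\rangle,$$
where $\Omega$ belongs to a fixed basis of skew-symmetric matrices. Skew-symmetry makes the Euclidean divergence of $D\Phi\,\Omega^\top$ vanish. Hence $\mathcal R_\Omega\Phi=\delta(D\Phi\,\Omega^\top)$, where $\delta(H)=\langle H,V\rangle-\operatorname{div}H$.

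Meyer's inequality states that $\|\delta(H)\|_{k,p}\le C_{k,p}\|H\|_{k+1,p}$ for $1<p<\infty$, with a constant independent of the dimension (Nualart 2006, Proposition 1.5.7). Thus $\|\mathcal R_\Omega\Phi\|_{k,p}\le C\|\Phi\|_{k+2,p}$. Since $\|\Phi_e\|_{k,p}=\|G_i\|_{k,p}$, integrating over $e$ gives
$$(\mathbb E\Lambda^p)^{1/p}\le C\left(1+\|G_1\|_{2s+2,p}+\|G_2\|_{2s+2,p}\right).$$

(ii) Take $G_2(x)=(x_1^2,x_2,\dots,x_m)$. Obtain the second map by adding $\varepsilon\chi(|x_1|)$ to the first component, where $\varepsilon=1/\sup|\chi''|$. Both first components are even and have second derivative at least $1$. So both maps satisfy $\det\Sigma\ge X_1^2$, which gives the negative moments.

On $\{0<\alpha_1<\varepsilon\}$, the second density vanishes. The first has an $\alpha_1^{-1/2}$ singularity there, so the densities are at infinite $L^2$ distance. With positive probability, all sampled inputs have $|X_1|>1$, and the two models give identical data. On that event, at least one of the two squared errors is infinite. □

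### 3.3 A Prescribed Level

When the derivatives are bounded, the weights are unbiased at every level of finite density, including levels that contain stationary points.

**Assumption 2** For a known $L$, $\Lambda(u,v)\le L$ for all $(u,v)$.

In this subsection and the next, put $K=3L$ and $b=1/(8mK^m)$, and use $c=6^{-s}b^2$ in the weights. Constants may depend on $L$. The next lemma matches true roots with predicted roots in both directions.

**Lemma 4** Let $u,\xi$ lie in an $I$-slice $S$, with $r=|\xi-u|\le1/2$. Let $(\phi,\psi)$ be either $(g_2,P_u)$ or $(P_u,g_2)$. Suppose that $\phi(\xi)=\alpha$, $j=J_I(D\phi(\xi))>0$ and $r^s\le b^2j^2$. On the closed ball of radius $bj$ around $\xi$ in $S$, we have $j/2\le J_I(D\psi)\le2j$, and $\psi=\alpha$ has exactly one solution $\xi'$. Moreover,
$$|\xi'-\xi|\le\min(r/4,\ bj/4).$$

*Proof.* Since $j\le K^m$, the ball lies within distance $1$ of $u$. There the first two derivatives of $\phi$ and $\psi$ are bounded by $K$. Let $H=(D\phi(\xi))_I$, so that $\|H^{-1}\|\le K^{m-1}/j$. Since $r^{s-1}\le r^{s/2}\le bj$, on the ball we have
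$$\|H^{-1}(D\psi)_I-\mathrm{Id}\|\le K^m(bj+r^{s-1})/j\le1/(4m).$$
This gives the determinant bounds. It also shows that $x\mapsto x-H^{-1}(\psi(x)-\alpha)$ has Lipschitz constant at most $1/2$. This map moves $\xi$ by at most $K^mr^s/j\le\min(r/8,bj/8)$. The contraction theorem completes the proof. □

**Theorem 5** Under Assumptions 1 and 2, (6) holds at every $\alpha$ with $\nu_\alpha(1)<\infty$, and $\mathbb E|W_\alpha|\le C\nu_\alpha(1)$. If also $s>1+m/2$, then for all $\lambda>0$,
$$\mathbb E\min(W_\alpha^2,\lambda|W_\alpha|)\le C\,\nu_\alpha\big(\min(J^{-\kappa},\lambda)\big).\tag{7}$$
In particular, $\mathbb EW_\alpha^2\le C\nu_\alpha(J^{-\kappa})$.

*Proof.* Fix $v,I,S$. For $x\in R(S)$, let $j_x=J_I(x)$, and let $B_x$ be the open ball in $S$ with center $x$ and radius $r_x=3(cj_x^2)^{1/s}$. Then $r_x\le1/2$ and $r_x^s\le b^2j_x^2$.

For $u\in B_x$, Lemma 4 gives a root $z_x(u)$ of $P_u=\alpha$. By uniqueness and the implicit function theorem, it is $C^1$ in $u$. At $(u,z_x(u))$,
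$$\tfrac34|u-x|\le r\le\tfrac54|u-x|,\qquad j_x/2\le j\le2j_x.\tag{8}$$
If $\tau<1$, then $(\frac34|u-x|)^s<4cj_x^2$, so $|u-x|<\frac89r_x$. Thus $F_I(u,z_x(u))$ has compact support in $B_x$. Lemma 1 and the divergence theorem give
$$\int_{B_x}w_I(u,z_x(u))\,du=a_I(x).\tag{9}$$

Conversely, let $P_u(z)=\alpha$ with $j>0$ and $\tau<1$. Then $r^s<cj^2\le6^{-s}$, so Lemma 4 applies at $z$. It gives $x\in R(S)$ with $j\le2j_x$,
$$|u-x|\le\tfrac54r<r_x,\qquad |z-x|\le bj/4\le bj_x/2.$$
Hence $u\in B_x$, and uniqueness gives $z=z_x(u)$. If also $z=z_{x'}(u)$, then $|z-x'|\le bj_{x'}/4\le bj/2$, so uniqueness around $z$ gives $x'=x$. We have shown that
$$\sum_{z:\ P_u(z)=\alpha}w_I(u,z)=\sum_{x\in R(S)}\mathbf 1\{u\in B_x\}\,w_I(u,z_x(u)),\tag{10}$$
with the nonzero terms in one-to-one correspondence.

By Lemma 1 and (8),
$$\frac{|w_I(u,z_x(u))|}{f(u)}\le Cj_x^{-\kappa}\left(\frac{|u-x|}{r_x}\right)^{s-1-m}.$$
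Moreover, this term vanishes identically unless $J(x)\le Cj_x$. This follows from $J(z_x(u))\le Cj_x$ in Lemma 1, the bound $|z_x(u)-x|\le bj_x$, and the Lipschitz continuity of $J$.

Take either $\Psi(t)=t$ and $p=1$, or $\Psi(t)=\min(t^2,\lambda t)$ and $p=2$. In both cases, $\Psi$ is increasing and $\Psi(at)\le\max(1,a)^p\Psi(t)$. Therefore
$$\int_{B_x}\Psi\!\left(\frac{|w_I|}{f}\right)f\,du\le Cf(x)\,r_x^m\,\Psi(j_x^{-\kappa})\int_0^1\max(1,t^{s-1-m})^p\,t^{m-1}dt.$$
The last integral is finite for $p=1$, and for $p=2$ when $s>1+m/2$. Since $r_x^m=Cj_x^{\kappa-1}$, the left side is at most $Cf(x)/j_x$ in the first case and $C\min(J(x)^{-\kappa},\lambda)f(x)/j_x$ in the second.

By Bézout's bound, $\Psi(|W_\alpha|)\le C\sum_I\sum_z\Psi(|w_I|/f)$. Summing with (10) and (2) proves both moment bounds. The case $p=1$ also justifies summing (9) over roots and integrating over slices and $V$, which proves (6). The last assertion follows from (7) as $\lambda\to\infty$. □

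### 3.4 The Optimal Rate

Fix $\alpha$, $d\ge m$, $s>1+m/2$ and $\gamma>0$. Let $\mathcal M(\gamma,L)$ be the class of models that satisfy Assumptions 1 and 2 and
$$\nu_\alpha(1)\ge1/L,\qquad \nu_\alpha(J\le\varepsilon)\le L\varepsilon^\gamma\quad\text{for all }\varepsilon>0.\tag{11}$$
Let $\bar W$ and $\bar W^0$ be the sample means of the two weights. Let $\hat\theta$ be $\bar W/\bar W^0$ clipped to $[-L,L]$, with $\hat\theta=0$ if $\bar W^0=0$. This estimator does not depend on $\gamma$.

**Theorem 6** Let $\rho_N$ be given by (1).

(i) For all $N\ge2$, $\ \sup_{\mathcal M(\gamma,L)}\mathbb E|\hat\theta-\theta(\alpha)|\le C\rho_N$.

(ii) If $L\ge L_0(d,m,s,\gamma)$ and $N$ is large enough, every estimator $\tilde\theta$ satisfies
$$\sup_{\mathcal M(\gamma,L)}\mathbb E|\tilde\theta-\theta(\alpha)|\ge\rho_N/C.$$
This remains true for one fixed, known input law and one known $g_1$ that does not depend on $u$, using only models in which $a\mapsto\nu_a(1)$ and $a\mapsto\nu_a(g_1)$ are continuous at $\alpha$.

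*Proof.* (i) Let $M(\lambda)$ be the left side of (7). Splitting $W_\alpha$ according to whether $|W_\alpha|\le\lambda$ gives
$$\mathbb E|\bar W-\nu_\alpha(g_1)|\le\sqrt{M(\lambda)/N}+2M(\lambda)/\lambda.$$
Since $J\le L^m$, (11) implies $\nu_\alpha(1)\le C$. By (7) and (11),
$$M(\lambda)\le C\int_0^\lambda\min(1,t^{-\gamma/\kappa})\,dt.$$
Take $\lambda=N$ if $\gamma\ge\kappa$, and $\lambda=N^{\kappa/(\gamma+\kappa)}$ otherwise. Then $\bar W$ and $\bar W^0$ both have expected absolute error at most $C\rho_N$.

If $\bar W^0\ge\nu_\alpha(1)/2$, then
$$|\hat\theta-\theta|\le2L\left(|\bar W-\nu_\alpha(g_1)|+L|\bar W^0-\nu_\alpha(1)|\right).$$
Otherwise, $|\hat\theta-\theta|\le2L\le4L^2|\bar W^0-\nu_\alpha(1)|$. Taking expectations proves (i).

(ii) *Step 1: a base model.* We may take $\alpha=0$. Let $U$ have independent standard logistic coordinates. Let $V=(Y,T)$, where $Y$ is a fair sign, $\mathbb P(T\le t)=t^{(1+\gamma)/2}$ on $(0,1]$, and $U,Y,T$ are independent. With $\varphi(x)=\sqrt{1+x^2}-1$, set
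$$g_1=Y,\qquad g_2=(\varphi(u_1)-T,\ u_2,\dots,u_m).$$
On the zero level, $u_1=\pm\sqrt{T^2+2T}$ and $3T/4\le J^2\le2T$. So the $T$-marginal of $\nu_0$ has a density between two positive multiples of $t^{\gamma/2-1}$. This gives (11) for large $L$.

*Step 2: deleting roots.* Write $u'=(u_1,\dots,u_m)$. For $0<h\le\delta$, let $r_h=(h/\delta)^{1/s}$ and consider the bump $3h\chi(|u'|/r_h)$. Fix $\delta\le1/36$ so small that the derivatives of every such bump, of orders $1,\dots,s$, are at most $1/4$.

For $T\in(h,2h]$, add the bump to the first component of $g_2$. On $[-1,1]$, we have $\varphi''\ge1/3$ and $\varphi(x)\ge x^2/3$. The first inequality shows that $J$ still has at most one zero on each line in direction $u_1$. The second gives $\varphi(r_h/2)\ge h/(12\delta)\ge3h$.

Hence the new first component is at least $h$ when $u_2=\dots=u_m=0$. By the derivative bound, $|g_2|\ge h/2$ everywhere. The bump thus deletes the whole zero level for this value of $V$.

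*Step 3: hiding the deletions.* For some $C_1\ge1$,
$$\mathbb P\big(T\in(h,2h],\ |U'|\le r_h\big)\le C_1h^{(1+\gamma)/2+m/s}=C_1h^{(\gamma+\kappa)/2}.$$
Use the scales $h=\delta2^{-i}$, $i\ge0$, for which $Nh^{(\gamma+\kappa)/2}\ge1$. Split each interval $(h,2h]$ into
$$n_h=\lceil2C_1Nh^{(\gamma+\kappa)/2}\rceil$$
cells of equal $T$-probability. In the base model, a cell $k$ at scale $h$ has $\nu_0$-mass $\mu_k\ge h^{\gamma/2}/(Cn_h)$. Call the cell *hit* if some stored path has $T$ in the cell and $|U'|\le r_h$. Each cell is hit with probability at most $1/2$.

Given signs $\sigma_k$, add the bump exactly when $T$ lies in cell $k$ and $Y=-\sigma_k$. The new level measure is a restriction of the base measure. Its total mass $p_*$ does not depend on $\sigma$ and is at least half the base mass. All these models therefore lie in $\mathcal M(\gamma,L_0)$ for a fixed $L_0$, and
$$\theta_\sigma(0)=\frac1{2p_*}\sum_k\sigma_k\mu_k.$$

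To check continuity, note that the modified values of $V$ contribute nothing at levels $a$ close enough to $0$. The others contribute an integral over $t$ whose integrand is continuous at $a=0$ and bounded by
$$Ct^{(\gamma-1)/2}(t+a_1)^{-1/2}\mathbf 1\{t+a_1>0\}.$$
Since $\gamma>0$, Hölder's inequality bounds these functions in $L^p(0,1)$ for some $p>1$, uniformly in small $a$. Uniform integrability gives continuity.

*Step 4: the risk.* Let the $\sigma_k$ be independent fair signs. Condition on the sampled inputs, the estimator's own randomness, and the signs of the hit cells. The estimate is then fixed, while the remaining signs are still independent and fair. A symmetric random variable has median zero, so Khintchine's inequality bounds the conditional expected error below by
$$\frac1{2p_*}\Big(\frac13\sum_{k\text{ not hit}}\mu_k^2\Big)^{1/2}.$$
By convexity of the Euclidean norm, the expectation of this quantity is at least $(\sum_k\mu_k^2)^{1/2}/C$. Finally,
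$$\sum_k\mu_k^2\ge\frac1C\sum_h\frac{h^\gamma}{n_h}\ge\frac1{CN}\sum_hh^{(\gamma-\kappa)/2}.$$
The scales run dyadically from $\delta$ down to order $N^{-2/(\gamma+\kappa)}$. Keep the largest scale if $\gamma>\kappa$, all of them if $\gamma=\kappa$, and the smallest if $\gamma<\kappa$. In each case, the right side is at least $\rho_N^2/C$. The maximum risk is at least the average over $\sigma$, which proves (ii). □

### 3.5 Confidence Intervals

Whenever (6) holds, the weights are square integrable and $\nu_\alpha(1)>0$, the delta method gives
$$\sqrt N\left(\bar W/\bar W^0-\theta(\alpha)\right)\Rightarrow\mathcal N\!\left(0,\ \frac{\operatorname{Var}(W_\alpha-\theta(\alpha)W^0_\alpha)}{\nu_\alpha(1)^2}\right).$$
If this variance is positive, the usual interval based on sample moments is asymptotically valid. This applies in $\mathcal M(\gamma,L)$ when $\gamma>\kappa$, and under Theorem 3(i) at almost every level of positive density.

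## 4 EXAMPLES

We give two analytical examples. The first is the setting left open by Zhou et al. (2021), and the second shows how to recover the canonical rate.

### 4.1 Example 1: One Input and a Moving Stationary Point

Let $d=m=1$. Then (4) becomes
$$W_\alpha=\frac1{2f(U)}\sum_{z:\ P_U(z)=\alpha}\operatorname{sgn}(z-U)\,\frac d{du}\left[\frac{\chi(\tau)Q_u(z(u))f(z(u))}{|P_u'(z(u))|}\right]_{u=U}.$$
For $s=2$, the predicted root is one Newton step from $U$. For $s=3$, it solves a quadratic equation.

On $\mathcal M(1,L)$, Theorem 6 gives the rate $N^{-s/(2s+2)}$. This is $N^{-1/3}$ with two stored derivatives and $N^{-3/8}$ with three. The next result shows that the loss is not confined to the models constructed in that proof.

**Proposition 7** Take any model in $\mathcal M(1,L)$ with $d=m=1$. Suppose that there are $\eta>0$, a measurable set $\mathcal V$, and measurable stationary points $x(v)$, $v\in\mathcal V$, such that:

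(i) for $|u-x(v)|\le\eta$, we have $\partial_u^2g_2\ge\eta$, $f\ge\eta$ and $g_1\ge\theta(\alpha)+\eta$;

(ii) for all small $h$, the set $\mathcal V_h=\{v\in\mathcal V:h<\alpha-g_2(x(v),v)\le2h\}$ has probability at least $\eta h$.

Then, for every $\varepsilon>0$, there is $C$ with the following property. For all large $N$, there is a perturbation of $g_2$ of $C^s$ norm at most $\varepsilon$, uniformly in $v$, such that every estimator has expected absolute error at least $N^{-s/(2s+2)}/C$ in either the original or the perturbed model.

*Proof.* For small $h$ and $v\in\mathcal V_h$, there are exactly two roots within $\eta$ of $x(v)$. They lie within $2\sqrt{h/\eta}$ of it and have $J\le C\sqrt h$. Let $\mu_h$ be their total $\nu_\alpha$-mass. By (i) and (11),
$$\mathbb P(\mathcal V_h)/(C\sqrt h)\le\mu_h\le C\sqrt h.$$
Hence $\mathbb P(\mathcal V_h)\le Ch$, and (ii) gives $\mu_h\ge\sqrt h/C$.

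For $v\in\mathcal V_h$, add $3h\chi(|u-x(v)|/r_h)$ to $g_2$, where $r_h=(h/\delta)^{1/s}$. For a small fixed $\delta$ and all small $h$, this bump has $C^s$ norm at most $\varepsilon$, and $4\sqrt{h/\eta}\le r_h\le\eta$. It deletes exactly these roots and creates none. So it lowers $\theta(\alpha)$ by at least $\eta\mu_h/\nu_\alpha(1)\ge\sqrt h/C$.

Assumption 2 implies $f\le L$, so the two samples differ with probability at most $CNh^{1+1/s}$. Choose $h$ to make this bound equal to $1/2$. The two risks then sum to at least half the difference of the targets, which is at least $N^{-s/(2s+2)}/C$. □

For instance, the proposition applies at $\alpha=0$ to $g_2=\varphi(U)-T$ and $g_1=-T$, with $U$ logistic and $T$ independent and uniform on $(0,1)$.

### 4.2 Example 2: Differentiating Additional Inputs

Suppose that Assumptions 1 and 2 hold, $s>1+m/2$, and $\nu_\alpha(1)>0$. Suppose also that $Dg_2$ has a bounded density under $\nu_\alpha$. This density has bounded support, so it is dominated by a multiple of the standard normal density.

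For a standard normal matrix, $J$ is a product of independent chi variables with $d-m+1,\dots,d$ degrees of freedom. The first is below $t$ with probability $O(t^{d-m+1})$, and the others have negative moments of order $d-m+1$. After enlarging $L$, (11) therefore holds with $\gamma=d-m+1$.

Theorem 6(i) now gives the canonical rate whenever
$$s(d-m)>2m.$$
For a scalar output, it is enough to store three derivatives in two inputs, or two derivatives in three inputs.

## 5 CONCLUSION

Centering the integration by parts at roots predicted from the stored path removes the need to locate stationary points. For bounded derivatives and $s>1+m/2$, the resulting ratio estimator is minimax rate-optimal for every degeneracy exponent $\gamma$, and the canonical rate is attainable exactly when $\gamma>1+2m/s$. For smooth Gaussian functionals, the critical negative moment of the Malliavin determinant for integrated squared error is $1/2$, whatever the number of outputs.

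The rates count stored paths and not the cost of solving the polynomial equations. The constants have not been optimized, and numerical performance has not been tested. The endpoint $\beta=1/2$ in Theorem 3 and the minimax rate for $s\le1+m/2$ are not settled here.
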